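# Block Simulation in Hyper Strategy Logic with One Shared Strategy Is Equivalent to the Existence of Sharps

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper Strategy Logic (HyperSL) quantifies over strategies and compares the paths they produce. Beutner and Finkbeiner decide its fragment HyperSL[SPE] by simulating each block of strategy quantifiers with a two-team game in which actions are chosen step by step. We show where this principle ends. We study HyperSL[C], whose formulas have two paths that share one outermost, existentially quantified strategy. One path is produced by an arbitrary block, and the other is then quantified universally.

We prove in ZFC that three statements are equivalent: the simulation is exact for HyperSL[C]; model checking HyperSL[C] is in $\Sigma^1_2$; and every real has a sharp (a large-cardinal axiom). If instead every real is constructible, no alternation can be saved. A block $(\forall\exists)^k$ with $k\ge1$ then makes model checking $\Sigma^1_{2k+2}$-complete, and with arbitrarily many agents the problem is equivalent to truth in second-order arithmetic. Hence, if a measurable cardinal is consistent, ZFC does not determine the complexity of this finite-state model-checking problem.

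## 1 Introduction

A block of strategy quantifiers can be read in two ways. In the semantics of strategy logics, each quantifier picks an entire strategy, knowing all strategies picked before it. In an algorithm, one would rather let an existential and a universal team pick actions, one step at a time. The second reading replaces any number of alternations by a single game.

Beutner and Finkbeiner [1] prove that the two readings agree on HyperSL[SPE], where each path is built from its own quantifier block. Their model-checking algorithm rests on this *block simulation*, and so its complexity is governed by the number of blocks rather than by the alternations within them. For example, they express optimal adversarial planning by
$$\exists x_1.\forall x_2.\exists x_3.\forall y_1,y_2,y_3.\ (\neg \mathit{goal}_{\pi'}\,\mathsf U\,\mathit{goal}_\pi)\,[\pi:(x_1,x_2,x_3),\ \pi':(y_1,y_2,y_3)].$$

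Suppose that we also want to design a controller, such as a traffic-light policy, under which this requirement holds. Both paths run under the same controller, so we write
$$\exists c.\exists x_1.\forall x_2.\exists x_3.\forall y_1,y_2,y_3.\ (\neg \mathit{goal}_{\pi'}\,\mathsf U\,\mathit{goal}_\pi)\,[\pi:(c,x_1,x_2,x_3),\ \pi':(c,y_1,y_2,y_3)].$$

We write HyperSL[C] for the formulas of this shape, with an arbitrary block over the $x_i$ and an arbitrary LTL body. Sharing a strategy is a known source of undecidability [1, 5]. Block simulation, however, seems unaffected: the $x_i$ still act on one path only, and with perfect information. One would thus expect their alternations to remain irrelevant for the complexity. In this paper, we show that this expectation is equivalent to a large-cardinal axiom.

**A Lower Bound.** Let $\mathrm{MC}$ be the model-checking problem for HyperSL[C] on finite game structures, where agents and atomic propositions are part of the input. Let $\mathrm{MC}_k$ be its restriction to the block $(\forall\exists)^k$. Counting quantifiers places $\mathrm{MC}_k$ in $\Sigma^1_{2k+2}$. It is consistent with ZFC that this naive bound is optimal for every $k$.

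**Theorem 1.** *Assume that every real is constructible. Then $\mathrm{MC}_k$ is $\Sigma^1_{2k+2}$-complete for every $k\ge1$, and $\mathrm{MC}$ is many-one equivalent to truth in second-order arithmetic.*

**The Strength of Block Simulation.** Our second result, proved in ZFC, identifies exactly what is needed to remove the alternations.

**Theorem 2.** *The following are equivalent.*

1. *Every real has a sharp.*
2. *Block simulation is exact for HyperSL[C] (Definition 2).*
3. *$\mathrm{MC}$ is in $\Sigma^1_2$.*
4. *$\mathrm{MC}_1$, which has three agents, is in $\Sigma^1_2$.*

*If these statements hold, then $\mathrm{MC}$ and all $\mathrm{MC}_k$ with $k\geq 1$ are $\Sigma^1_2$-complete.*

We also obtain one fixed game structure and formula on which the simulation is correct if and only if every real has a sharp (Corollary 2).

**Commitment Under Perfect Information.** To prove Theorem 1, we must turn each strategy quantifier into a quantifier over reals. The obstacle is that a strategy need not commit to anything. It can react to its opponents, or let a later-quantified teammate dictate its moves during the play. We give every player more bandwidth than all later players together. Its strategy, with the earlier ones, then confines its output to a null set. A well-order of the reals turns this weak form of commitment into a countable bound, which suffices.

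## 2 Related Work

For one-goal strategy logic, the agreement of strategy and action quantification is due to Mogavero et al. [16]. Beutner and Finkbeiner use step-wise simulation for HyperATL* [2] and extend it to arbitrary blocks [1, Prop. 2]. They prove undecidability beyond HyperSL[SPE] via HyperLTL synthesis [5], and relate HyperSL to strategy logic with imperfect information [1, 3]. These results do not determine the degree of undecidability, or whether simulation remains correct once a strategy is shared. Exact degrees are known for other hyperlogic problems, including HyperLTL satisfiability [8] and model checking of asynchronous HyperLTL [19]. Those classifications are theorems of ZFC.

The closest set-theoretic work is by Finkel [6, 7]. He shows that determinacy of games specified by one-counter or two-tape Büchi automata is equivalent to the existence of $0^\sharp$, and that finding the winner is $\Pi^1_2$-hard. The equivalence of (1) and (2) in Theorem 2 is in this spirit. We go further by showing that a *complexity bound* is equivalent to sharps, and that in the constructible universe the alternations on a single play exhaust the analytical hierarchy. Set-theoretic hypotheses have also been used for the monadic theory of $\omega_2$ [9] and for MSO+U on trees [4].

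We borrow three techniques. Checking a Turing machine by comparing two executions goes back to Pnueli and Rosner [18]. Obtaining coanalytic sets from the constructible well-order by attaching witnesses is classical; see Miller [15]. The undetermined game in Section 6.3 is Harrington's [10]. For two players, Proposition 5 is a statement about the usual game quantifier and may be folklore. We know of no earlier version for more players.

## 3 Preliminaries

We work in ZFC. A *real* is an element of $2^\omega$, and $u|t$ is the prefix of length $t$ of a sequence $u$. Via a computable pairing, each real $z$ codes a sequence of reals $(z)_0,(z)_1,\dots$. For a set $W$ of pairs, let $W_r:=\{u\mid (r,u)\in W\}$. All reductions are computable many-one reductions.

**Concurrent Game Structures.** A CGS $\mathcal G=(S,s_0,\mathbb A,\kappa,L)$ over agents $0,\dots,n$ has finite sets $S$ of states and $\mathbb A$ of actions, an initial state $s_0$, transitions $\kappa:S\times\mathbb A^{n+1}\to S$, and a labeling $L:S\to2^{AP}$. Strategies are functions $S^+\to\mathbb A$. Strategies $f_0,\dots,f_n$ generate the path $p=\mathit{Play}(f_0,\dots,f_n)$ with $p(0)=s_0$ and $p(t+1)=\kappa(p(t),f_0(h),\dots,f_n(h))$, where $h=p|(t+1)$.

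In HyperSL [1], quantifiers range over all strategies. The formula $\psi[\pi:\vec x,\pi':\vec y]$ evaluates the LTL formula $\psi$ synchronously on the two paths generated by $\vec x$ and $\vec y$. An atom $a_\pi$ refers to proposition $a$ on path $\pi$.

**The Analytical Hierarchy.** The classes $\Sigma^1_j$ and $\Pi^1_j$ are lightface. We use the following standard facts [12, 17]. The hierarchy is strict, and $\Pi^1_1$ is effectively closed under conjunction, disjunction, and number quantifiers. A set is $\Pi^1_1$ iff it has the form $\{x\mid T(x)\text{ is well-founded}\}$ for nonempty trees $T(x)$ on $\mathbb N$ that are uniformly computable from $x$.

Write $|T|$ for the rank of $T$, with $|T|=\infty$ if $T$ is ill-founded. We have $|T'|\le|T|$ iff some map $T'\to T$ preserves proper extension. Hence the relation $|T|<|T'|$ is $\Pi^1_1$. For each countable ordinal $\alpha$, the set of trees of rank less than $\alpha$ is Borel.

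**Sharps and Constructibility.** If a measurable cardinal exists, then every real has a sharp. The statement "every real is constructible" holds in Gödel's constructible universe, and so is consistent with ZFC if ZFC is consistent [11]. Our theorems use these two notions only through the next three results. The first concerns two-player, turn-based games of length $\omega$ with perfect information and finitely many possible moves.

**Proposition 1 (Martin [13, 14]).** *Games with a Borel winning set are determined. If every real has a sharp, then so are games whose winning set is $\Pi^1_1$ in a real parameter.*

A set of reals is *cofinal* if every real is computable from one of its members. A *cone* is a set of the form $\{x\mid x\ge_T x_0\}$.

**Proposition 2 (Harrington [10]; see also Sami [20]).** *There is a $\Sigma^1_1$ set $D\subseteq2^\omega\times2^\omega$ such that each $D_r$ is cofinal and closed under Turing equivalence, and $r$ has a sharp whenever $D_r$ contains a cone.*

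This is the form in which the cited proofs derive sharps from determinacy. They are written for $0^\sharp$ and relativize uniformly in $r$.

**Proposition 3 (Gödel, Addison; see [11, Ch. 25]).** *If every real is constructible, then there is a well-order $\prec$ of $2^\omega$ of type $\omega_1$ for which the relation $\{(e)_m\mid m\in\mathbb N\}=\{y\mid y\prec x\}$ between reals $e$ and $x$ is $\Sigma^1_2$.*

## 4 HyperSL with a Shared Controller

**Definition 1.** A *HyperSL[C] formula* has the form
$$\varphi=\exists c.\ \flat.\ \forall y_1\dots\forall y_n.\ \psi\,[\pi:(c,x_1,\dots,x_n),\ \pi':(c,y_1,\dots,y_n)],$$
where $\flat=Q_1x_1\dots Q_nx_n$ with $Q_i\in\{\exists,\forall\}$, and $\psi$ has no nested state formulas. We let $\mathrm{MC}$ be the set of pairs $(\mathcal G,\varphi)$ with $\mathcal G\models\varphi$. In $\mathrm{MC}_k$, we require that $n=2k$ and that $Q_i=\forall$ exactly for odd $i$.

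Deleting agent $0$ and its strategy $c$ leaves a HyperSL[SPE] formula of block-rank two.

For a controller strategy $f$, let $O_f$ be the set of paths $p$ such that $(p,\mathit{Play}(f,f_1',\dots,f_n'))$ satisfies $\psi$ for all strategies $f_1',\dots,f_n'$. Then $\mathcal G\models\varphi$ iff some $f$ satisfies
$$Q_1f_1\dots Q_nf_n.\ \mathit{Play}(f,f_1,\dots,f_n)\in O_f.\tag{$*$}$$

**Definition 2.** The *simulation game for $f$* is played by Eve and Adam with perfect information, starting in $s_0$. In each round, the actions of agents $1,\dots,n$ are chosen in this order. Eve chooses for agent $i$ if $Q_i=\exists$, and Adam chooses otherwise. Agent $0$ follows $f$. Eve wins if the resulting path is in $O_f$.

We write $\mathcal G\models_{\rm sim}\varphi$ if Eve has a winning strategy for some $f$. Block simulation is *exact* if $\models$ and $\models_{\rm sim}$ agree on all CGSs and all HyperSL[C] formulas.

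This is the same replacement of strategies by actions as in [1, Alg. 1]. It is correct whenever the game is determined.

**Lemma 1.** *If Eve has a winning strategy in the simulation game for $f$, then $(*)$ holds. If Adam has one, then $(*)$ fails.*

*Proof.* Let $\tau$ be winning for Eve. Strategies in $\mathcal G$ see states but not actions, so we assign to histories $h$ a canonical sequence $v(h)$ of rounds that follows $\tau$ and generates $h$. Put $v(s_0)=\varepsilon$. If $v(h)$ is defined, let $v(hs)$ extend it by the lexicographically least round that follows $\tau$ and leads to $s$, provided there is one.

For $Q_i=\exists$ and given $f_1,\dots,f_{i-1}$, set
$$f_i(h):=\tau\big(v(h)\,f_1(h)\cdots f_{i-1}(h)\big)$$
if $v(h)$ is defined, and choose $f_i(h)$ arbitrarily otherwise. Let $p$ be the path that results for any choice of the universal strategies. If $v$ is defined on a prefix $h$ of $p$, then the round $f_1(h)\cdots f_n(h)$ shows that it is defined on the next prefix. The values of $v$ along $p$ thus converge to a play that follows $\tau$ and generates $p$. Hence $p\in O_f$. The argument for Adam is symmetric. ∎

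**Lemma 2.** *The relation $\models_{\rm sim}$ is $\Sigma^1_2$. The problem $\mathrm{MC}_k$ is in $\Sigma^1_{2k+2}$, and $\mathrm{MC}$ reduces to truth in second-order arithmetic.*

*Proof.* Code strategies and paths as reals. By translating $\psi$ into a deterministic parity automaton, satisfaction of $\psi$ is arithmetical, uniformly in $\mathcal G$ and $\psi$. Now $\mathcal G\models_{\rm sim}\varphi$ says that there are $f$ and $\tau$ such that $\psi$ holds for all move sequences of Adam and all $f_1',\dots,f_n'$. The other two claims follow by reading the prefix of $\varphi$ as a prefix of real quantifiers. ∎

## 5 Expressiveness of HyperSL[C]

Without the shared controller, the objective on $\pi$ is $\omega$-regular. We show that with it, the objective can be any $\Pi^1_1$ set.

### 5.1 One-Play Games

Fix finite nonempty alphabets $A_1,\dots,A_n$ and let $\Sigma=A_1\times\dots\times A_n$. A strategy of player $i$ is a function $\sigma_i:\Sigma^*\to A_i$. It is *blind* if it depends only on the length of its argument. Strategies $\sigma_1,\dots,\sigma_n$ generate the play $u=\mathit{out}(\sigma_1,\dots,\sigma_n)$ with $u(t)=(\sigma_1(u|t),\dots,\sigma_n(u|t))$. For $V\subseteq\Sigma^\omega$, we write $\flat V$ for the statement
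$$Q_1\sigma_1\dots Q_n\sigma_n.\ \mathit{out}(\sigma_1,\dots,\sigma_n)\in V.$$
In the *team game for $V$*, Eve and Adam choose the letters of each round in order, as in Definition 2, and Eve wins if the play is in $V$.

**Example 1.** Let $\flat=\forall\exists$. A strategy $\sigma_1$ is the same as a strategy of Adam, and each sequence of moves of Eve is produced by a blind $\sigma_2$. Thus $\flat V$ holds iff Adam has no winning strategy in the team game for $V$. △

**Proposition 4.** *Given a block $\flat$ with $Q_1=\forall$, alphabets $A_1,\dots,A_n$, and an index of a $\Pi^1_1$ set $W\subseteq2^\omega\times\Sigma^\omega$, we can compute a CGS $\mathcal G$ and a HyperSL[C] formula $\varphi$ with block $\flat$ such that*

- *$\mathcal G\models\varphi$ iff $\flat W_r$ holds for some real $r$, and*
- *$\mathcal G\models_{\rm sim}\varphi$ iff Eve has a winning strategy in the team game for some $W_r$.*

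We describe the construction before proving it correct. The controller stores $r$ together with all computations of a Turing machine. Agent 1 decides whether $\pi$ is used to test the controller or to play the game.

### 5.2 The Construction

**The Machine.** There is a decidable relation $J$ such that $(r,u)\notin W$ iff some $\beta\in\mathbb N^\omega$ satisfies $J(r|j,u|j,\beta|j)$ for all $j$. Let $E=\Sigma\times\{0,1\}$. We view a word over $\{0,1\}\times E$ as three tracks $(r,u,b)$. Let $R$ contain a finite such word iff $b=0^{\beta(0)}1\cdots0^{\beta(m-1)}1$ for some $\beta\in\mathbb N^m$ with $J(r|j,u|j,\beta|j)$ for all $j\le m$. Then $R$ is decidable, and
$$(r,u)\in W\iff\text{for all }b\in2^\omega\text{, only finitely many prefixes of }(r,u,b)\text{ are in }R.\tag{$\dagger$}$$

Let $M$ be a deterministic Turing machine, with one right-infinite tape, that always halts and accepts exactly the reversals of words in $R$. We write its configurations as elements of $\Gamma^\omega$, where $\Gamma$ consists of the tape symbols and the pairs of a state and a tape symbol. Its initial state is $q_0$ and its blank is $\square$.

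A *local rule* $\delta:(\Gamma\cup\{\vdash\})\times\Gamma^2\to\Gamma$ acts on $\gamma\in\Gamma^\omega$ by $\hat\delta(\gamma)(j)=\delta(\gamma(j-1),\gamma(j),\gamma(j+1))$, where $\gamma(-1)={\vdash}$. We use two kinds of rules.

- The rule $\delta_{\sf run}$ performs one step of $M$ and fixes halting configurations.
- For an input letter $d\in\{0,1\}\times E$, let $\delta_d(\vdash,\cdot,\cdot)=(q_0,d)$, and otherwise let $\delta_d$ return the tape symbol of its first argument. Then $\hat\delta_d$ maps the initial configuration for an input $x$ to the one for $dx$.

**The Game Structure.** Let $\Lambda=E\cup\{\mathsf{run},\#\}$ be the set of *queries* and $\Omega=\{0,1\}\times\{0,1\}\times\Gamma$ the set of *answers*. The states are $s_0$, $\mathit{play}$, $\mathit{test}$, and the elements of $\Sigma$ and of $\Lambda\times\Omega$. Each state has its own atomic proposition. The action set is $\{\mathit{play},\mathit{test}\}\times\Sigma\times\Lambda\times\Omega$, and each transition reads only the components it needs:

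- In $s_0$, agent 1 selects $\mathit{play}$ or $\mathit{test}$ as the next state.
- In $\mathit{play}$ and in $\Sigma$, each agent $i\ge1$ selects $a_i\in A_i$. The next state is $(a_1,\dots,a_n)$.
- In $\mathit{test}$ and in $\Lambda\times\Omega$, agent 1 selects a query and agent 0 selects an answer. This pair is the next state.

A controller strategy $f$ induces a function $\Phi=(\mathit{bit},\mathit{flag},\mathit{cell}):\Lambda^*\to\Omega$ that gives its next answer after each sequence of queries. Every such function arises from some $f$. The *test paths of $f$* are
$$s_0\ \mathit{test}\ (\lambda(0),\Phi(\lambda|0))\ (\lambda(1),\Phi(\lambda|1))\cdots\qquad(\lambda\in\Lambda^\omega).$$
When agent 0 follows $f$, agent 1 alone can enforce any one of them.

**Correct Controllers.** For a word $v$ without $\#$, define $\mathit{row}(v)\in\Gamma^\omega$ by $\mathit{row}(v)(j)=\mathit{cell}(v\#^j)$. We call $f$ *correct* if the following hold.

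- **(C1)** There is a real $r$ with $\mathit{bit}(v)=r(|v|)$ for all $v\in\Lambda^*$. We say that $f$ *stores* $r$.
- **(C2)** $\mathit{row}(\varepsilon)=(q_0,\square)\square^\omega$.
- **(C3)** For all words $ve$ without $\#$, where $e$ is a letter, $\mathit{row}(ve)=\hat\delta_d(\mathit{row}(v))$. Here $d=\mathsf{run}$ if $e=\mathsf{run}$, and $d=(\mathit{bit}(v),e)$ otherwise.
- **(C4)** For all $w\in E^*$ and $j\ge0$, if $\mathit{row}(w\,\mathsf{run}^j)$ contains the accepting (resp. rejecting) state, then $\mathit{flag}(w)=1$ (resp. $0$).

Under (C1)–(C3), $\mathit{row}(w\,\mathsf{run}^j)$ is the $j$th configuration of $M$ on the reversal of $(r|t,w)$, where $w\in E^t$. For correct $f$ we therefore have
$$\mathit{flag}(w)=1\iff(r|t,w)\in R.\tag{$\ddagger$}$$
Every real is stored by some correct $f$: define the rows recursively by (C2) and (C3), and the flags by $(\ddagger)$.

**The Formula.** We write $\ell$ for the query in the current state, $\mathit{bit},\mathit{flag},\mathit{cell}$ for the components of its answer, and $\mathit{act}$ for a current state in $\Sigma$. The term $\mathsf X\mathit{cell}$ denotes the value of $\mathit{cell}$ in the next step. All these terms have finite range, so relations between them abbreviate LTL formulas. The formulas $\mathit{acc}$ and $\mathit{rej}$ say that $\mathit{cell}$ contains the accepting or rejecting state. The formula $\mathit{is}_d$ says that $\mathit{bit}_\pi$ and $e=\ell_{\pi'}$ determine $d$ as in (C3). Let
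$$
\begin{aligned}
\chi_d:={}&\big(\mathsf X\mathit{cell}_{\pi'}=\delta_d(\vdash,\mathit{cell}_\pi,\mathsf X\mathit{cell}_\pi)\big)\wedge\mathsf G\big(\mathsf{XX}\mathit{cell}_{\pi'}=\delta_d(\mathit{cell}_\pi,\mathsf X\mathit{cell}_\pi,\mathsf{XX}\mathit{cell}_\pi)\big),\\
\psi_1:={}&\mathsf G(\mathit{bit}_\pi=\mathit{bit}_{\pi'}),\\
\psi_2:={}&\mathsf G(\ell_\pi=\#)\to\big(\mathit{cell}_\pi=(q_0,\square)\wedge\mathsf{XG}(\mathit{cell}_\pi=\square)\big),\\
\psi_3:={}&\neg\Big[(\ell_\pi=\ell_{\pi'}\ne\#)\ \mathsf U\ \Big(\mathsf G(\ell_\pi=\#)\wedge\ell_{\pi'}\ne\#\wedge\mathsf{XG}(\ell_{\pi'}=\#)\wedge\textstyle\bigvee_d(\mathit{is}_d\wedge\neg\chi_d)\Big)\Big],\\
\mathit{bad}:={}&(\mathsf F\mathit{acc}_\pi\wedge\mathit{flag}_\pi=0)\vee(\mathsf F\mathit{rej}_\pi\wedge\mathit{flag}_\pi=1),\\
\psi_4:={}&\neg\Big[(\ell_\pi\in E)\ \mathsf U\ \Big(\big((\ell_\pi=\mathsf{run})\,\mathsf U\,\mathsf G(\ell_\pi=\#)\big)\wedge\mathit{bad}\Big)\Big],\\
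\psi_{\rm win}:={}&\mathsf G\big(\ell_{\pi'}\in\{\mathit{act}_\pi\}\times\{0,1\}\big)\to\mathsf{FG}(\mathit{flag}_{\pi'}=0).
\end{aligned}
$$
The body of $\varphi$ is
$$\psi:=\Big(\mathsf X(\mathit{test}_\pi\wedge\mathit{test}_{\pi'})\to\mathsf{XX}\bigwedge_{j=1}^4\psi_j\Big)\wedge\Big(\mathsf X(\mathit{play}_\pi\wedge\mathit{test}_{\pi'})\to\mathsf{XX}\,\psi_{\rm win}\Big).$$

### 5.3 Correctness

*Proof of Proposition 4.* We first check that (C$j$) holds iff $\mathsf{XX}\psi_j$ holds on all pairs of test paths of $f$. This is immediate for $j=1,2$.

The formula $\psi_3$ can fail only on query sequences $v\#^\omega$ and $ve\#^\omega$, where $ve$ contains no $\#$. Path $\pi$ then displays $\mathit{row}(v)$ from query position $|v|$ on, and $\pi'$ displays $\mathit{row}(ve)$ from position $|v|+1$ on. At position $|v|$, the formula $\chi_d$ is thus exactly the equation in (C3).

The formula $\psi_4$ can fail only on a query sequence $w\,\mathsf{run}^j\#^\omega$ with $w\in E^*$. From position $|w|$ on, the path displays the first cells of $\mathit{row}(w\,\mathsf{run}^i)$ for $i<j$, followed by all of $\mathit{row}(w\,\mathsf{run}^j)$. So $\psi_4$ fails on some test path iff (C4) fails.

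Suppose that $f$ is not correct. Then some test path of $f$ is outside $O_f$. Agent 1 can enforce this path and $Q_1=\forall$. Hence $(*)$ fails, and Adam wins the simulation game.

Suppose that $f$ is correct and stores $r$. Then all its test paths are in $O_f$. A path $s_0\,\mathit{play}\,u$ is in $O_f$ iff, for every $b$, only finitely many prefixes of $(u,b)$ have flag $1$. By $(\dagger)$ and $(\ddagger)$, this means $u\in W_r$.

In $(*)$, only strategies $f_1$ that select $\mathit{play}$ therefore matter. For these, the path depends only on the letters in $A_i$ that each $f_i$ selects on histories in $s_0\,\mathit{play}\,\Sigma^*$. These selections range over all strategies $\sigma_i$. So $(*)$ is equivalent to $\flat W_r$. Likewise, Adam loses the simulation game if he selects $\mathit{test}$. Otherwise that game is the team game for $W_r$, up to action components that are ignored. As every real is stored by a correct controller, both claims follow. ∎

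## 6 Model Checking of HyperSL[C]

### 6.1 Forcing Strategies to Commit

Throughout Sections 6.1 and 6.2, we assume that every real is constructible. Let $n=2k$ and $\flat=(\forall\exists)^k$, so odd players are universal and even players are existential. The core of our lower bound is the following.

**Proposition 5.** *Assume that every real is constructible. From $k\ge1$ and an index of a $\Pi^1_1$ relation $P$, we can compute alphabets $A_1,\dots,A_n$ and an index of a $\Pi^1_1$ set $W$ such that, for every real $r$,*
$$\flat W_r\iff\forall\rho_1\exists\rho_2\dots\forall\rho_{n-1}\exists\rho_n.\ P(r,\rho_1,\dots,\rho_n),$$
*where the $\rho_i$ range over the reals.*

Each player will name a countable set of candidates for its real. It must also produce a sequence that no member of this set predicts, which bounds the sets it can name.

**Segments.** A *segment* is a nonempty countable initial segment of the well-order $\prec$ from Proposition 3. Any two segments are comparable under inclusion, and every countable set of reals is contained in a segment. We write ${\downarrow}x$ for the segment $\{y\mid y\preceq x\}$.

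For a real $z$, let $I(z):=\{(z)_m\mid m\ge1\}$. By Proposition 3, the property of enumerating a segment is $\Sigma^1_2$. Storing its existential witness in $(z)_0$, we obtain a $\Pi^1_1$ set $Z$ such that $\{I(z)\mid z\in Z\}$ is exactly the set of segments.

**Alphabets.** For $i=n,\dots,1$, define
$$N_i:=\prod_{j>i}|A_j|,\qquad C_i:=\{1,\dots,2N_i\},\qquad A_i:=\{0,1\}\times\{0,1\}\times C_i,$$
where $N_n=1$. In a play, player $i$ thus produces two reals $z_i,z_i'$ and a sequence $g_i\in C_i^\omega$.

**Predictors.** Via a computable enumeration of $C_i^*$, we identify subsets of $C_i^*$ with reals. An *$i$-predictor* is a set $K\subseteq C_i^*$ that has at most $N_i^t$ words of each length $t$. It *predicts* $g\in C_i^\omega$ if it contains all prefixes of $g$. Both notions are arithmetical.

**Lemma 3.**

1. *For every countable set $B$ of reals, some $g\in C_i^\omega$ is predicted by no $i$-predictor in $B$.*
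2. *For all strategies $\sigma_1,\dots,\sigma_i$, there is an $i$-predictor $K_i=K_i(\sigma_1,\dots,\sigma_i)$ that predicts $g_i$ in every play that follows these strategies.*

*Proof.* (1) Under the uniform measure on $C_i^\omega$, the sequences predicted by one predictor have measure at most $N_i^t/(2N_i)^t=2^{-t}$ for every $t$. Countably many null sets do not cover $C_i^\omega$.

(2) Let $K_i$ contain all prefixes of $g_i$ in such plays. By induction on $t$, the first $t$ rounds of such a play are determined by the letters of players $i+1,\dots,n$ in these rounds. There are $N_i^t$ choices for those letters. ∎

**The Winning Set.** Player $i$ *escapes* in a play if no $i$-predictor in $I(z_i)$ predicts $g_i$. By Lemma 3(2), in every play that follows $\sigma_1,\dots,\sigma_i$,
$$\text{if player }i\text{ escapes, then }K_i\notin I(z_i).\tag{E}$$

We use two notions of legality:

- An even player $i$ is *legal* if it escapes and $z_i,z_i'\in Z$.
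- An odd player $i$ is *legal* if it escapes and the sets $I(z_i)$ and $I(z_{i+1}')$ are comparable under inclusion.

The set $W$ contains $(r,u)$ iff both of the following hold in the play $u$:

- **(W1)** All even players are legal.
- **(W2)** If all odd players are legal, then
$$\forall\rho_1\in I(z_1)\ \exists\rho_2\in I(z_2)\ \dots\ \exists\rho_n\in I(z_n).\ P(r,\rho_1,\dots,\rho_n).\tag{B}$$

Legality is $\Pi^1_1$ for even players and arithmetical for odd players. The quantifiers in (B) are number quantifiers. Hence $W$ is $\Pi^1_1$, uniformly in $k$ and $P$. This explains the asymmetry: legality of odd players occurs negatively, so we cannot ask them for members of $Z$. Instead, the next even player supplies a segment to compare with.

### 6.2 The Lower Bound

*Proof of Proposition 5.* Fix $r$. In each direction, we choose the strategies of one team in the order of the prefix. Alongside, we define segments $B_1,\dots,B_n$, where $B_i$ depends only on $\sigma_1,\dots,\sigma_i$.

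*Suppose that the right-hand side is true.* Fix Skolem functions $\mathit{sk}_i$ for even $i$, such that $P(r,\rho_1,\dots,\rho_n)$ holds whenever $\rho_i=\mathit{sk}_i(\rho_1,\dots,\rho_{i-1})$ for all even $i$.

- For odd $i$, the strategy $\sigma_i$ is given to us. Put $B_i:={\downarrow}K_i(\sigma_1,\dots,\sigma_i)$.
- For even $i$, let $B_i$ be a segment that contains the countable set $\mathit{sk}_i(B_1\times\dots\times B_{i-1})$. Let $\sigma_i$ blindly play $z_i,z_i'\in Z$ with $I(z_i)=B_i$ and $I(z_i')=B_{i-1}$, together with a sequence $g_i$ obtained from Lemma 3(1) for $B_i$.

Each even $\sigma_i$ depends only on earlier strategies, and the resulting play satisfies (W1). Assume that all odd players are legal in this play, and let $i$ be odd. By (E), we have $K_i\in B_i\setminus I(z_i)$. Since $I(z_i)$ is comparable with $I(z_{i+1}')=B_i$, it follows that $I(z_i)\subseteq B_i$.

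The universal choices in (B) thus lie in the sets $B_i$. For even $i$, the Skolem function $\mathit{sk}_i$ then answers within $B_i=I(z_i)$. So (B) holds and the play is in $W_r$. This proves $\flat W_r$.

*Suppose that the right-hand side is false.* Fix functions $\mathit{sk}_i$ for odd $i$, such that $P(r,\rho_1,\dots,\rho_n)$ fails whenever $\rho_i=\mathit{sk}_i(\rho_1,\dots,\rho_{i-1})$ for all odd $i$. Here $\mathit{sk}_1$ is a constant.

- For odd $i$, let $B_i$ be a segment that contains $\mathit{sk}_i(B_1\times\dots\times B_{i-1})$. Let $\sigma_i$ blindly play some $z_i$ with $I(z_i)=B_i$, an arbitrary $z_i'$, and a sequence $g_i$ obtained from Lemma 3(1) for $B_i$.
- For even $i$, the strategy $\sigma_i$ is given to us. Put $B_i:={\downarrow}K_i(\sigma_1,\dots,\sigma_i)$.

If the resulting play violates (W1), it is outside $W_r$. Otherwise, $I(z_i)$ and $I(z_i')$ are segments for all even $i$. All odd players are then legal, because they escape and segments are comparable. For even $i$, the segment $I(z_i)$ omits $K_i$ by (E), and so $I(z_i)\subseteq B_i$.

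The existential choices in (B) thus lie in the sets $B_i$. For odd $i$, the function $\mathit{sk}_i$ then answers within $B_i=I(z_i)$. So (B) fails, and the play violates (W2). This refutes $\flat W_r$. ∎

*Proof of Theorem 1.* The upper bounds are in Lemma 2. Membership of a number in a $\Sigma^1_{2k+2}$ set can be written effectively as
$$\exists r\,\forall\rho_1\exists\rho_2\dots\exists\rho_{2k}.\ P(r,\rho_1,\dots,\rho_{2k})$$
with $P$ in $\Pi^1_1$. Propositions 5 and 4 turn this sentence into an equivalent instance of $\mathrm{MC}_k$. Both constructions are uniform in $k$. Every sentence of second-order arithmetic can be brought effectively into the above form for some $k$, so truth in second-order arithmetic reduces to $\mathrm{MC}$. ∎

### 6.3 The Strength of Block Simulation

We now drop the assumption that every real is constructible. Let $H$ be the complement of the set $D$ from Proposition 2, so $H$ is $\Pi^1_1$. In the game $H_r$, Adam and Eve alternately choose bits, with Adam first. Eve wins if the resulting real is in $H_r$.

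**Lemma 4.** *For every real $r$, Eve has no winning strategy in $H_r$. If $r$ has no sharp, then neither does Adam.*

*Proof.* We use Martin's cone argument. Let $\tau$ be a winning strategy for either player, and let $x\ge_T\tau$. If the opponent plays the bits of $x$ against $\tau$, the play is Turing equivalent to $x$. If $\tau$ belongs to Eve, the cone above $\tau$ is therefore disjoint from $D_r$, which contradicts cofinality. If $\tau$ belongs to Adam, this cone is contained in $D_r$, and so $r$ has a sharp. ∎

To turn an undetermined game into a complexity lower bound, we let Adam propose an ordinal bound that Eve has to meet. If he has a genuine ordinal available, the game becomes Borel and he wins it.

**Proposition 6.** *If some real has no sharp, then $\mathrm{MC}_1$ is $\Pi^1_2$-hard.*

*Proof.* Let $Y\subseteq\mathbb N$ be $\Pi^1_2$. Choose uniformly computable trees $T'(e,w)$ and $T(r,u)$ such that

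- $e\in Y$ iff $T'(e,w)$ is ill-founded for all reals $w$, and
- $u\in H_r$ iff $T(r,u)$ is well-founded.

Let $\flat=\forall\exists$, $A_1=\{0,1\}^2$, and $A_2=\{0,1\}$. We identify a play with a pair $(u,w)$. The real $u$ interleaves Adam's first bits with Eve's bits, and $w$ consists of Adam's second bits. Define
$$W^e:=\{(r,(u,w))\ :\ |T(r,u)|<|T'(e,w)|\}.$$
This set is $\Pi^1_1$, uniformly in $e$. By Proposition 4 and Example 1, it suffices to show that $e\in Y$ iff, for some $r$, Adam has no winning strategy in the team game for $W^e_r$.

Let $e\in Y$, and let $r$ be a real without a sharp. Then $|T'(e,w)|=\infty$ for all $w$, so $(u,w)\in W_r^e$ iff $u\in H_r$. A winning strategy for Adam would yield one in $H_r$, in which he computes the bits of $w$ without playing them. By Lemma 4, there is none.

Let $e\notin Y$, and let $r$ be arbitrary. Choose $w$ such that $\alpha:=|T'(e,w)|$ is a countable ordinal. The set $V=\{u : |T(r,u)|<\alpha\}$ is a Borel subset of $H_r$. By Lemma 4, Eve cannot force the play into $V$. By Borel determinacy, Adam can force it outside $V$. Doing so while playing $w$ on his second track wins the team game for $W_r^e$. ∎

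*Proof of Theorem 2.* (1)⇒(2): The winning set of the simulation game for $f$ is $\Pi^1_1$ in $f$. By Proposition 1, the game is determined. By Lemma 1, Eve wins it iff $(*)$ holds.

(2)⇒(3) follows from Lemma 2, and (3)⇒(4) is immediate.

(4)⇒(1) follows from Proposition 6, as no $\Pi^1_2$-hard set is in $\Sigma^1_2$.

Finally, every $\mathrm{MC}_k$ with $k\ge1$, and hence $\mathrm{MC}$, is $\Sigma^1_2$-hard. Given a sentence $\exists r.\,P(r)$ with $P$ in $\Pi^1_1$, apply Proposition 4 to $W=\{(r,u)\mid P(r)\}$. ∎

### 6.4 Beyond ZFC

**Corollary 1.** *If ZFC is consistent, it does not prove that $\mathrm{MC}$ lies in the analytical hierarchy. If ZFC is consistent with a measurable cardinal, it does not refute that $\mathrm{MC}$ is $\Sigma^1_2$-complete.*

*Proof.* Apply Theorem 1 in the constructible universe, and Theorem 2 in a model with a measurable cardinal. ∎

The correctness of block simulation already has its full strength on a single instance.

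**Corollary 2.** *One can construct a three-agent CGS $\mathcal G$ and a HyperSL[C] formula $\varphi$ for which ZFC proves that $\mathcal G\not\models_{\rm sim}\varphi$, and that $\mathcal G\models\varphi$ iff some real has no sharp.*

*Proof.* Apply Proposition 4 to $H$, with $\flat=\forall\exists$ and $A_1=A_2=\{0,1\}$. By Lemma 4, we have $\mathcal G\not\models_{\rm sim}\varphi$. If some real has no sharp, then $\mathcal G\models\varphi$ by Lemma 4 and Example 1. Otherwise, $\mathcal G\not\models\varphi$ by Theorem 2. ∎

The formula $\varphi$ leaves HyperSL[SPE] through a single occurrence of a variable. If we replace $c$ in the profile of $\pi'$ by a fresh, innermost universal variable, we are back in that fragment, where ZFC proves that simulation is exact and that model checking is decidable [1].

## 7 Conclusion and Future Work

We have shown that one shared strategy takes the block simulation behind HyperSL[SPE] out of the reach of ZFC. For HyperSL[C], both its correctness and the resulting $\Sigma^1_2$ bound are equivalent to the existence of sharps. If every real is constructible, each alternation in a block $(\forall\exists)^k$ costs a full level of the analytical hierarchy, although the alternating strategies meet on just one path.

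We have not determined the exact complexity when some real has no sharp and some real is non-constructible. In that case, we only know that $\mathrm{MC}$ is both $\Sigma^1_2$-hard and $\Pi^1_2$-hard. It would be interesting to know whether the problems $\mathrm{MC}_k$ can stabilize at an intermediate level, for example in a Lévy collapse of the constructible universe.
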